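# Minimax Error Bounds and the Critical Discriminator Range for $(f,\Gamma)$-GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(f,\Gamma)$-GAN replaces the linear objective of an integral probability metric (IPM) by a nonlinear one built from a convex function $f$. Existing error bounds pay for this with the Lipschitz constant of $f^*$ over the range of the discriminators. That constant is exponential in the range for the KL divergence, and for the Jensen–Shannon (JS) divergence it is infinite once the range reaches $\log2$. We ask what the nonlinearity really costs. For every $f$ and every range we prove an entropy integral bound in which the square root in Dudley's integral is replaced by a modulus computed from two-point distributions. We also prove a minimax lower bound with the same modulus. Both have absolute constants. For bounded Lipschitz discriminators they agree within a factor $O(\log n)$, uniformly in $f$. They also identify a critical range. The JS objective has the IPM rate, with no growth in the constant, up to and including range $\log 2$, and admits no uniform rate beyond it. Other divergences have new exponents at their critical range.

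## 1 Introduction

A generative adversarial network (GAN) fits a generator distribution $P_\theta=(\Phi_\theta)_\#P_Z$, the image of a noise source $P_Z$, to a data distribution $Q$. The fit is judged by a class of discriminators $\Gamma$. An IPM uses the linear objective $E_P[h]-E_Q[h]$, whereas the $(f,\Gamma)$-divergences of Birrell et al. (2022) are
$$D_f^\Gamma(P\|Q)=\sup_{h\in\Gamma}\{E_P[h]-\Lambda_f^Q[h]\},\qquad \Lambda_f^Q[h]=\inf_{\nu\in\mathbb R}\{\nu+E_Q[f^*(h-\nu)]\}.\tag{1}$$
Throughout, $f:\mathbb R\to(-\infty,\infty]$ is convex, lower semicontinuous, finite near $1$ and infinite on $(-\infty,0)$, with $f(1)=0$ and Legendre transform $f^*$. Discriminators take values in $[0,B]$.

Let $Q_n$ and $P_{\theta,m}$ be the empirical measures formed from $n$ data samples and $m$ noise samples. The forward GAN minimizes $D_f^\Gamma(Q_n\|P_{\theta,m})$, and the reverse GAN minimizes $D_f^\Gamma(P_{\theta,m}\|Q_n)$. The nonlinearity thus acts on the noise in the first case and on the data in the second.

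Birrell (2025) proved concentration inequalities for both. In them, the Rademacher complexity on the nonlinear side is multiplied by at least
$$(f^*)'_+\big(f'_+(1)+B\big),\tag{2}$$
which is assumed finite. For KL this factor is $e^B$. For JS it is $e^B/(2-e^B)$, so the theory stops short of $B=\log2$. We ask whether (2) is the true price of the nonlinearity, and what happens at and beyond the range where it becomes infinite.

### 1.1 Summary of Results

The answer depends on how much weight the objective can move onto a rare event. For $0<p<1$ and $b\ge0$ define
$$\phi(p,b)=\max_{0\le t\le1}\{tb-d_f(t\|p)\},\qquad d_f(t\|p)=pf\Big(\frac tp\Big)+(1-p)f\Big(\frac{1-t}{1-p}\Big),\tag{3}$$
and let $T(p,b)$ be the largest maximizer. Put $\phi(1,b)=b$ and $T(1,b)=1$. Our modulus is
$$\tau_b(\epsilon)=\sup_{0<p\le1}T(p,b)\min\{1,\sqrt{\epsilon/p}\}.\tag{4}$$
The minimax excess risk of the reverse problem is
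$$\mathfrak M_n=\sup_{\mathcal G}\ \inf_{\widehat P}\ \sup_Q\ \mathbb E\Big[D_f^\Gamma(\widehat P\|Q)-\min_{P\in\mathcal G}D_f^\Gamma(P\|Q)\Big].$$
Here $\mathcal G$ ranges over finite generator families, and $\widehat P$ over all randomized $\mathcal G$-valued estimators based on $n$ samples from $Q$. Our main result is
$$c\sup_{r}\ r\,\tau_{B-r}\Big(\frac{k(r)}n\Big)\ \le\ \mathfrak M_n\ \le\ C\int_0^B\tau_{B-r}\Big(\frac{H_\Gamma(r)+1}n\Big)\,dr,\tag{5}$$
with absolute constants $c,C$. The function $H_\Gamma$ is the sup-norm entropy of $\Gamma$ on $2n$ points. The supremum is over scales at which $\Gamma$ shatters $k(r)\ge3$ points in the sense of Definition 3.2. The reverse GAN with $m=\infty$ achieves the upper bound. Analogous bounds govern the number of noise samples in the forward GAN.

For a linear objective, $T(p,b)=p$, and (5) has the familiar Sudakov–Dudley form. In general the modulus at scale $r$ is evaluated at the reduced range $B-r$. This is what allows (5) to reach the *critical range*
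$$B_f=f'(\infty)-f'_-(1),\qquad f'(\infty)=\lim_{t\to\infty}f(t)/t.$$

Table 1 lists consequences. We write $f_\alpha(t)=(t^\alpha-1)/(\alpha(\alpha-1))$, with $f_0(t)=-\log t$ and $f_1(t)=t\log t$. The case $\alpha=1$ is KL and $\alpha=1/2$ is Hellinger. JS corresponds to $f(t)=t\log t-(1+t)\log\frac{1+t}2$.

| $f$ | $B_f$ | $B<B_f$ | $B=B_f$ | $B>B_f$ | $B>B_f$, capped |
|---|---|---|---|---|---|
| KL | $\infty$ | $(e^B/n)^{1/d}$ | – | – | – |
| JS | $\log2$ | $n^{-1/d}$ | $n^{-1/d}$ | $1$ | $n^{-1/(d+1)}$ |
| $f_\alpha$, $0\le\alpha<1$ | $\kappa=\frac1{1-\alpha}$ | $n^{-1/d}$ | $n^{-1/d}+n^{-2/(d+1+\kappa)}$ | $1$ | $n^{-1/(d+\kappa)}$ |

*Table 1. Minimax rates for bounded Lipschitz discriminators on $[0,1]^d$, $d\ge3$. Dependence on the Lipschitz constant is suppressed. When $B=\kappa=d-1$, our upper bound has an extra factor $\log n$. The capped objective restricts the shift $\nu$ in (1); see Section 3.4.*

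For KL and $L$-Lipschitz discriminators, small excess risk $\varepsilon$ therefore requires on the order of $e^B(L/\varepsilon)^d$ samples. The bound based on (2) asks for $e^{dB}(L/\varepsilon)^d$.

### 1.2 Comparison with Bounds for Certainty Equivalents and Robust Optimization

The functional $\Lambda_f^P$ is the optimized certainty equivalent of Ben-Tal and Teboulle (2007). Apart from Birrell (2025), the closest work comes from risk-sensitive and robust learning.

1. Lee et al. (2020) prove a uniform bound proportional to the Lipschitz constant of $f^*$, and Bartl and Tangpi (2023) obtain plug-in rates for finite-valued $f^*$. Our bounds need no such constant. The JS case shows that the true error can stay at the IPM level while this constant diverges.
2. For worst-case expectations over divergence balls, Duchi and Namkoong (2021) and Aigner-Horev et al. (2026) treat the Cressie–Read family. Li (2026) treats general $f$ and a single random variable. He shows that distribution-free rates fail when $f'(\infty)<\infty$ and are recovered by admitting singular measures. Mortensen and Talebi (2026) prove a related impossibility result in reinforcement learning. We use the same rare-event obstruction, and like Li we truncate likelihood ratios. What is new here is the two-sided bound (5) for general function classes, the exact threshold in $B$, and the rates at and beyond it.
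3. The exponent $1/(d+1)$ in Table 1 parallels the regret $n^{d/(d+1)}$ of Lipschitz experts under logarithmic loss (Bilodeau et al., 2020).

The proofs use chaining (Dudley, 1967) and Assouad's lemma. The estimate in Lemma 2.5 is modeled on the usual analysis of self-normalized importance sampling (see Agapiou et al., 2017).

## 2 An Entropy Integral for $\Lambda_f^P$

This section develops the uniform law of large numbers behind the upper bound in (5). The lemmas are proved in Appendix A. We assume that all suprema are measurable, as they are for classes that are countable or separable in the uniform norm.

Since $f^*$ is nondecreasing and $f^{**}(1)=0$, the functional $\Lambda_f^P$ is monotone, vanishes at $0$, and satisfies $\Lambda_f^P[h+c]=\Lambda_f^P[h]+c$. Hence
$$|\Lambda_f^P[h]-\Lambda_f^P[h']|\le\|h-h'\|_\infty.\tag{6}$$
It is convex in $h$, concave in $P$, and depends only on the law of $h$ under $P$.

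**Definition 2.1.** Let $P$ have finite support. A *tilt* of $(P,h)$ is a function $w$ on the support of $P$ such that $E_P[w]=1$ and $h-\nu\in\partial f(w)$ pointwise for some $\nu\in\mathbb R$. We call $\nu$ a multiplier of $w$.

The first lemma collects standard facts. Its last part is an instance of the preservation of submodularity under minimization (Topkis, 1978).

**Lemma 2.2.** *If $P$ has finite support, then*
$$\Lambda_f^P[h]=\max\{E_P[wh-f(w)]:E_P[w]=1\},\tag{7}$$
*and the maximizers are exactly the tilts of $(P,h)$. Every tilt satisfies*
$$\Lambda_f^P[h']\ge\Lambda_f^P[h]+E_P[w(h'-h)]\quad\text{for all }h'.\tag{8}$$
*For any $P$ and bounded $h,h'$,*
$$\Lambda_f^P[h\vee h']+\Lambda_f^P[h\wedge h']\le\Lambda_f^P[h]+\Lambda_f^P[h'].\tag{9}$$

In particular, $\phi(p,b)=\Lambda_f^P[b1_A]$ whenever $P(A)=p$, and $T(p,b)$ is a subgradient of the convex function $\phi(p,\cdot)$. The perturbation constant of Birrell (2025) is $\Delta_{f,n}=n\phi(1/n,B)=n\int_0^BT(1/n,b)\,db$. The function $T$ can thus be viewed as a scale-by-scale refinement of that constant.

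**Lemma 2.3.** *The modulus $\tau_b(\epsilon)$ is nondecreasing in $b$ and $\epsilon$, and*
$$\min\{1,\sqrt\epsilon\}\le\tau_b(\epsilon)\le1,\qquad \tau_b(\lambda\epsilon)\le\sqrt\lambda\,\tau_b(\epsilon)\quad(\lambda\ge1).$$
*If $b<B_f$, then $K_f(b):=(f^*)'_+(f'_-(1)+b)$ is finite, $T(p,b)\le pK_f(b)$, and $\tau_b(\epsilon)\le\sqrt{K_f(b)\epsilon}$.*

The next lemma explains why two-point distributions control all others.

**Lemma 2.4.** *Let $P$ have finite support, let $0\le h\le b$, and let $w$ be a tilt of $(P,h)$. For $0<\epsilon\le1$ put $\tau=\tau_b(\epsilon)$ and $M=\tau/\epsilon$. Then*
$$E_P[(w\wedge M)^2]\le2M\tau,\qquad E_P[(w-M)_+]\le2\tau.$$

Applying it to both the true and the empirical distribution gives exponential moments for increments, even when the tilts are arbitrarily large.

**Lemma 2.5.** *Let $Y_1,\dots,Y_n$ be independent with values in a finite set. Let $P$ be the average of their laws and $P_n$ their empirical measure, and put $G(h)=\Lambda_f^{P_n}[h]-\Lambda_f^P[h]$. If $0\le h,h'\le b$ and $\|h-h'\|_\infty\le\delta$, then for every $\epsilon>0$,*
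$$\mathbb E\exp\Big(\frac{n\epsilon}2\cdot\frac{|G(h)-G(h')|}{\delta\,\tau_b(\epsilon)}\Big)\le4e^{5n\epsilon}.$$

For a class $\Psi$ of functions on $\mathcal Y$ and $y\in\mathcal Y^{2n}$, let $H_\Psi(r,y)$ be the logarithm of the sup-norm $r$-covering number of $\Psi$ restricted to $\{y_1,\dots,y_{2n}\}$. Write $H_\Psi(r)=\sup_yH_\Psi(r,y)$, and define
$$\mathcal I_n(H,q)=\int_0^B\tau_{B-r}\Big(\frac{H(r)+q}n\Big)\,dr.$$

**Theorem 2.6.** *Let $\Psi$ be a class of measurable functions $\mathcal Y\to[0,B]$. Let $Y=(Y_1,\dots,Y_{2n})$ be i.i.d. from $P$, and let $P_n$ be the empirical measure of the first $n$ points. For every $q\ge1$,*
$$\Big\|\sup_{\psi\in\Psi}\big|\Lambda_f^{P_n}[\psi]-\Lambda_f^P[\psi]\big|\Big\|_{L^q}\le408\,\big\|\mathcal I_n(H_\Psi(\cdot,Y),q)\big\|_{L^q}.$$

*Proof.* First work in the setting of Lemma 2.5, with $H$ the sup-norm entropy of $\Psi$ on the finite set. Let $r_j=2^{-j}B$. Take a minimal $r_j$-cover and clip its centers to $[0,B-r_j]$. Because $0\le\psi\le B$, the clipped centers still form an $r_j$-cover. Let $\pi_j\psi$ be a clipped center within $r_j$ of $\psi$, so that $\pi_0\psi=0$.

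There are at most $e^{2H(r_j)}$ pairs $(\pi_j\psi,\pi_{j-1}\psi)$. Each consists of functions with values in $[0,B-r_j]$ at distance at most $3r_j$. Put $n\epsilon_j=2H(r_j)+q$ and
$$Z_j=\max_\psi\frac{|G(\pi_j\psi)-G(\pi_{j-1}\psi)|}{3r_j\,\tau_{B-r_j}(\epsilon_j)}.$$
Lemma 2.5 gives $\mathbb Ee^{n\epsilon_jZ_j/2}\le4e^{6n\epsilon_j}\le e^{8n\epsilon_j}$. By $x\le e^{x-1}$ and Jensen's inequality,
$$\mathbb E(Z_j/16)^{n\epsilon_j}\le e^{-n\epsilon_j}\big(\mathbb Ee^{n\epsilon_jZ_j/2}\big)^{1/8}\le1.$$
Thus $\|Z_j\|_{L^q}\le16$. We have $G(0)=0$, and $G(\pi_j\psi)\to G(\psi)$ by (6). Therefore
$$\big\|\sup_\psi|G(\psi)|\big\|_{L^q}\le48\sum_{j\ge1}r_j\tau_{B-r_j}(\epsilon_j)\le96\sqrt2\,\mathcal I_n(H,q)\le136\,\mathcal I_n(H,q).\tag{10}$$
The middle step uses Lemma 2.3 and the fact that the integrand of $\mathcal I_n$ is nonincreasing in $r$.

Now consider the general case, and write $I=\|\mathcal I_n(H_\Psi(\cdot,Y),q)\|_{L^q}$. Swap $Y_i$ and $Y_{n+i}$ with probability $1/2$, independently for each $i$. This preserves the law of $Y$. Given the original sample, the first $n$ points after swapping are independent, and their average law is the pooled empirical measure $P_{2n}$. So (10) bounds the $L^q$ norm of $\sup_\psi|\Lambda_f^{P_n}[\psi]-\Lambda_f^{P_{2n}}[\psi]|$ by $136I$. The same holds for the second half of the sample. The triangle and Jensen inequalities give
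$$\Big\|\sup_\psi\big|\Lambda_f^{P_n}[\psi]-\mathbb E\Lambda_f^{P_n}[\psi]\big|\Big\|_{L^q}\le272I.$$

It remains to bound the bias. If $\psi$ takes finitely many values, apply (10) to the variables $\psi(Y_i)$ and the class consisting of the identity function. This gives $|\mathbb E\Lambda_f^{P_n}[\psi]-\Lambda_f^P[\psi]|\le136\,\mathcal I_n(0,q)\le136I$. By (6), the bound extends to every measurable $\psi$ with values in $[0,B]$. ∎

**Remark 2.7.** No compactness of the support is needed. If $\psi_\theta(y)$ is $L(y)$-Lipschitz in $\theta$ on the unit ball of $\mathbb R^k$, then $H_\Psi(r,Y)\le k\log(1+2\max_iL(Y_i)/r)$. For $B<B_f$, any finite positive moment of $L$ therefore gives the rate $\sqrt{\log n/n}$. Under a second moment, the Rademacher bound of Birrell (2025) avoids this logarithm, at the cost of the factor (2).

## 3 Minimax Error Bounds for $(f,\Gamma)$-GANs

### 3.1 Concentration Inequalities

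Let $\widetilde\Gamma\subset\Gamma$ be the class used in training, and put $\epsilon_{approx}=2\sup_{h\in\Gamma}\inf_{\tilde h\in\widetilde\Gamma}\|h-\tilde h\|_\infty$. Write $\widetilde\Gamma\circ\Phi=\{h\circ\Phi_\theta:h\in\widetilde\Gamma,\theta\in\Theta\}$, and let $\mathcal R$ denote Rademacher complexity.

**Theorem 3.1.** *Let $\theta^*$ minimize $D_f^{\widetilde\Gamma}(P_{\theta,m}\|Q_n)$ to within $\epsilon_{opt}$. For $q\ge1$, with probability at least $1-3e^{-q}$,*
$$D_f^\Gamma(P_{\theta^*}\|Q)-\inf_\theta D_f^\Gamma(P_\theta\|Q)\le\epsilon_{opt}+\epsilon_{approx}+4\mathcal R_{\widetilde\Gamma\circ\Phi,P_Z,m}+B\sqrt{2q/m}+816e\,\mathcal I_n(H_{\widetilde\Gamma},q).$$
*The forward GAN satisfies the same bound with $(\widetilde\Gamma,Q,n)$ and $(\widetilde\Gamma\circ\Phi,P_Z,m)$ interchanged. Moreover, $\mathfrak M_n\le816\,\mathcal I_n(H_\Gamma,1)$.*

*Proof.* We use the standard error decomposition, as in Birrell (2025). By (6), $0\le D_f^\Gamma-D_f^{\widetilde\Gamma}\le\epsilon_{approx}$. Uniformly in $\theta$, the empirical and exact $\widetilde\Gamma$-divergences differ by at most $S_1+S_2$, where
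$$S_1=\sup_{\psi\in\widetilde\Gamma\circ\Phi}|E_{P_{Z,m}}[\psi]-E_{P_Z}[\psi]|,\qquad S_2=\sup_{h\in\widetilde\Gamma}|\Lambda_f^{Q_n}[h]-\Lambda_f^Q[h]|.$$
The excess risk is therefore at most $\epsilon_{opt}+\epsilon_{approx}+2S_1+2S_2$.

Symmetrization and McDiarmid's inequality give $S_1\le2\mathcal R_{\widetilde\Gamma\circ\Phi,P_Z,m}+B\sqrt{q/(2m)}$ outside an event of probability $2e^{-q}$. Theorem 2.6 and Markov's inequality give $S_2\le408e\,\mathcal I_n(H_{\widetilde\Gamma},q)$ outside an event of probability $e^{-q}$. The forward case is identical. For the last claim, minimize $D_f^\Gamma(P\|Q_n)$ over $\mathcal G$ and apply Theorem 2.6 with $q=1$. ∎

### 3.2 Lower Bounds

**Definition 3.2.** Let $0<r\le B$. We say that $\Gamma$ *shatters $k$ points at scale $r$* if there are points $x_0,\dots,x_k$ such that, for every $y\in[B-r,B]^k$, some $h\in\Gamma$ satisfies $h(x_0)=0$ and $h(x_i)=y_i$ for $1\le i\le k$.

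This is fat-shattering at the top of the range. The point $x_0$ ensures that the whole range is used.

**Theorem 3.3.** *If $\Gamma$ shatters $k\ge3$ points at scale $r$, then*
$$\mathfrak M_n\ge\frac r{1500}\,\tau_{B-r}(k/n).$$
*There are also a data distribution and finitely many generator maps with the following property. Every method that accesses $P_Z$ only through $m$ samples has expected forward excess risk at least $r\,\tau_{B-r}(k/m)/1500$ for some $P_Z$.*

*Proof.* Let $\ell=\lfloor(k-1)/2\rfloor\ge k/4$, and label $2\ell+1$ of the shattered points as $x_1^\pm,\dots,x_\ell^\pm,x_*$. Put
$$\epsilon=\frac\ell{32n},\qquad b_1=B-r,\qquad b_2=B-\frac r2,\qquad g(p)=\phi(p,b_2)-\phi(p,b_1).$$
Convexity gives $\frac r2T(p,b_1)\le g(p)\le\frac r2T(p,b_2)$. Hence
$$S:=\sup_{0<p\le1}g(p)\min\{1,\sqrt{\epsilon/p}\}\ge\frac r2\tau_{b_1}(\epsilon)\ge\frac r{2\sqrt{128}}\tau_{b_1}(k/n).\tag{11}$$
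Fix $p$ at which the expression under the supremum is at least $S/2$.

Let $\rho$ be the normalized Hamming distance on $\{\pm1\}^\ell$. We construct distributions $P_\sigma,Q_\sigma$ and a number $D_0$ such that
$$D_f^\Gamma(P_\sigma\|Q_\sigma)=D_0,\qquad D_f^\Gamma(P_{\sigma'}\|Q_\sigma)\ge D_0+\frac S{16}\rho(\sigma,\sigma').\tag{12}$$
We also ensure that $Q_\sigma^{\otimes n}$ and $Q_{\sigma'}^{\otimes n}$ have total variation distance at most $1/2$ when $\sigma,\sigma'$ differ in one coordinate. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\max_\sigma\mathbb E\rho(\widehat\sigma,\sigma)\ge1/4$ for every estimator. With $\mathcal G=\{P_\sigma\}$ we obtain $\mathfrak M_n\ge S/64$, and (11) gives the first claim.

In both cases below, $P_\sigma=wQ_\sigma$ for a tilt $w$ of $(Q_\sigma,h_\sigma)$, with $h_\sigma\in\Gamma$. By (8), $h_\sigma$ is then an optimal discriminator:
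$$D_f^\Gamma(P_\sigma\|Q_\sigma)=E_{P_\sigma}[h_\sigma]-\Lambda_f^{Q_\sigma}[h_\sigma].\tag{13}$$

*Case 1: $p\le16\epsilon$.* Let $U_\sigma$ be uniform on the points $x_i^{\sigma_i}$. With $t=T(p,b_2)$, set
$$Q_\sigma=(1-p)\delta_{x_0}+pU_\sigma,\qquad P_\sigma=(1-t)\delta_{x_0}+tU_\sigma.$$
Choose $h_\sigma$ equal to $0$ at $x_0$, to $b_2$ at each $x_i^{\sigma_i}$, and to $B$ at each $x_i^{-\sigma_i}$. Then (13) holds with value $D_0=tb_2-\phi(p,b_2)$. Testing with $h_\sigma$ gives
$$D_f^\Gamma(P_{\sigma'}\|Q_\sigma)-D_0\ge\frac{tr}2\rho\ge g(p)\rho\ge\frac S2\rho,$$
where $\rho=\rho(\sigma,\sigma')$. Neighboring product measures have total variation distance at most $np/\ell\le1/2$.

*Case 2: $p>16\epsilon$.* The choice of $p$ gives
$$4g(p/16)\sqrt{\epsilon/p}\le S\le2g(p)\sqrt{\epsilon/p},$$
so $g(p/16)\le g(p)/2$. For $0\le a\le p$, let $F(a)$ be the value of $\Lambda_f$ on a variable equal to $b_2,b_1,0$ with probabilities $a,p-a,1-p$. The function $F$ is concave, and $F(p)-F(0)=g(p)$.

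Apply (9) to $b_21_A$ and $b_11_{A'}$, where $A\subset A'$ have probabilities $a$ and $p$. This yields $F(a)-F(0)\le g(a)$, and so $F(p)-F(p/16)\ge g(p)/2$. By concavity, every chord of $F$ within $[0,p/16]$ has slope at least $g(p)/(2p)$.

Let $\gamma=4\sqrt{\epsilon/p}<1$, and define
$$Q_\sigma(x_i^\pm)=\frac p{32\ell}(1\pm\gamma\sigma_i),\qquad Q_\sigma(x_*)=\frac{15p}{16},\qquad Q_\sigma(x_0)=1-p.$$
Choose $h_\sigma$ equal to $0$ at $x_0$, to $b_2$ at each $x_i^{\sigma_i}$, and to $b_1$ at the other labeled points. The law of $h_\sigma$ under $Q_\sigma$ does not depend on $\sigma$. We may therefore take the tilt to be one fixed function of $h_\sigma$, and then neither term on the right of (13) depends on $\sigma$. Testing with $h_{\sigma'}$ gives
$$D_f^\Gamma(P_{\sigma'}\|Q_\sigma)-D_0\ge F\Big(\frac p{32}(1+\gamma)\Big)-F\Big(\frac p{32}(1+\gamma-2\gamma\rho)\Big)\ge\frac{g(p)\gamma}{32}\rho\ge\frac S{16}\rho.$$
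For neighbors,
$$\sum_x\big(\sqrt{Q_\sigma(x)}-\sqrt{Q_{\sigma'}(x)}\big)^2\le\frac{p\gamma^2}{8\ell}=\frac1{16n},$$
so the product measures have total variation distance at most $1/4$.

*The forward problem.* Carry out the construction with $m$ in place of $n$. Let $\Phi_{\sigma'}$ exchange $x_i^+$ and $x_i^-$ whenever $\sigma'_i=-1$. In both cases $(\Phi_{\sigma'})_\#Q_\sigma=Q_{\sigma\sigma'}$, with the product taken coordinatewise. Take $P_{(1,\dots,1)}$ as the data distribution and $Q_\sigma$ as the noise source. By (12), the generator $\Phi_{\sigma'}$ has excess risk at least $S\rho(\sigma,\sigma')/16$. Assouad's lemma applies as before. ∎

**Corollary 3.4.** *Suppose that, at each scale $r\in(0,B]$, $\Gamma$ shatters $k(r)\ge3$ points and $H_\Gamma(r)+1\le Ak(r)$, where $A\ge1$. Then for every $f$,*
$$\frac{\mathcal I_n(H_\Gamma,1)}{1500\sqrt A\,(1+\frac12\log n)}\le\mathfrak M_n\le816\,\mathcal I_n(H_\Gamma,1).$$

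*Proof.* By Theorem 3.3 and Lemma 2.3, the integrand of $\mathcal I_n$ is at most $1500\sqrt A\,\mathfrak M_n/r$. Use this bound for $r\ge B/\sqrt n$. The remaining interval contributes at most $B/\sqrt n$, which is at most $1500\,\mathfrak M_n$ by Theorem 3.3 with $r=B$. ∎

### 3.3 The Critical Range

We now locate the threshold for uniform consistency. Beyond it we find the best possible approximation factor, in the spirit of Bousquet et al. (2019).

**Theorem 3.5.** *Assume $H_\Gamma(r)/n\to0$ as $n\to\infty$ for each $r>0$, as holds if $\Gamma$ is totally bounded in the uniform norm.*

1. *If $B\le B_f$, then $\mathfrak M_n\to0$.*
2. *Suppose $\Gamma$ shatters two points at scale $B$, and let $A\ge1$ satisfy $AB_f<B$. There are $\varepsilon>0$ and a two-element family $\mathcal G$ such that, for every $n$ and every estimator,*
$$\sup_Q\mathbb P\Big(D_f^\Gamma(\widehat P\|Q)>A\min_{P\in\mathcal G}D_f^\Gamma(P\|Q)+\varepsilon\Big)\ge\frac12.$$
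3. *If $0<B_f<B$ and $\Gamma$ is convex and contains $0$, then the factor $A=B/B_f$ is attained, with expected additive error tending to zero uniformly in $Q$ and $\mathcal G$.*

*Proof.* (1) For each $r>0$ we have $B-r<B_f$. By Lemma 2.3, the integrand of $\mathcal I_n(H_\Gamma,1)$ tends to zero and is bounded by $1$. Apply dominated convergence.

(2) For $j=1,2$ let $P_j=(1-s)\delta_{x_0}+s\delta_{x_j}$ and $Q_j=(1-p)\delta_{x_0}+p\delta_{x_j}$. A discriminator that vanishes at $x_0,x_j$ and equals $B$ at $x_{3-j}$ shows that $D_f^\Gamma(P_{3-j}\|Q_j)\ge sB$. For small $s$, (7) gives
$$D_f^\Gamma(P_j\|Q_j)\le d_f(s\|p)\xrightarrow[p\to0]{}sf'(\infty)+f(1-s).$$
This limit is $s(B_f+o(1))$ as $s\to0$. Fix $s$ so that $A$ times the limit equals $sB-2\varepsilon$ with $\varepsilon>0$. For small $p$, selecting the wrong generator produces the stated event. The total variation distance between $Q_1^{\otimes n}$ and $Q_2^{\otimes n}$ is at most $np$, so any estimator errs with probability at least $(1-np)/2$ under one of them. Let $p\to0$.

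(3) Put $\lambda=B_f/B$. Convexity gives $\Lambda_f^Q[\lambda h]\le\lambda\Lambda_f^Q[h]$, and $\lambda\Gamma\subset\Gamma$. Hence $\lambda D_f^\Gamma\le D_f^{\lambda\Gamma}\le D_f^\Gamma$. Train with $\lambda\Gamma$ and apply part (1). ∎

### 3.4 Rates for Bounded Lipschitz Discriminators

Let $\Gamma$ consist of all $h:[0,1]^d\to[0,B]$ that are $L$-Lipschitz for the maximum norm, where $L\ge4B$. The entropy bound of Kolmogorov and Tikhomirov (1961) gives $H_\Gamma(r)+1\le C_d(L/r)^d$ for $r\le B$.

For shattering, take $x_0=0$ and a grid of mesh $r/L$ in $[1/2,1]^d$. Any assignment of values as in Definition 3.2 is $L$-Lipschitz on these points, and so extends to a member of $\Gamma$. Thus $k(r)\ge\max\{3,(L/2r)^d\}$, and Corollary 3.4 holds with $A$ depending only on $d$. By Lemma 2.3,
$$c_d\sup_{0<r\le B}R(r)\le\mathfrak M_n\le C_d\int_0^BR(r)\frac{dr}r,\qquad R(r)=r\,\tau_{B-r}\Big(\frac{(L/r)^d}n\Big).\tag{14}$$

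In the forward construction we can pair adjacent grid points. Then $\Gamma\circ\Phi$ is $3L$-Lipschitz on the points used, so its entropy has the same order as that of $\Gamma$. The forward bounds in $m$ therefore match in the same way.

**Theorem 3.6.** *Let $d\ge3$.*

1. *Let $f=f_\alpha$ with $\alpha\ge1$. Put $K=(1+(\alpha-1)B)^{1/(\alpha-1)}$, with $K=e^B$ for $\alpha=1$. If $L(K/n)^{1/d}\le\min\{1,B\}$, then $\mathfrak M_n\asymp L(K/n)^{1/d}$.*
2. *For JS and every $B\le\log2$, $\mathfrak M_n\asymp\min\{B,Ln^{-1/d}\}$.*
3. *Let $f=f_\alpha$ with $0\le\alpha<1$, and put $\kappa=1/(1-\alpha)$. If $B<\kappa$, then $\mathfrak M_n\asymp n^{-1/d}$. If $B=\kappa$, then*
$$\mathfrak M_n\asymp n^{-1/d}+n^{-2/(d+1+\kappa)},$$
*except that the upper bound has an additional factor $\log(en)$ when $d=1+\kappa$.*

*The constants depend only on $d$ in parts (1) and (2), and on $d,\alpha,B,L$ in part (3).*

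*Proof.* Write $T=T(p,b)$, $w=T/p$ and $w_0=(1-T)/(1-p)$. When $T<1$, the first-order condition in (3) is
$$f'(w)-f'(w_0)=b.\tag{15}$$
In parts (2) and (3) this applies to all $p<1$, because $f'(0+)=-\infty$.

(1) Here $K=K_f(B)$. If $T\le1/2$, then $w_0\ge1/2$, and (15) gives $w\ge K_f(b)/2$. Together with Lemma 2.3, this shows that $T$ is within a factor $2$ of $\min\{1,pK_f(b)\}$. Hence $\tau_b(\epsilon)\asymp\min\{1,\sqrt{K_f(b)\epsilon}\}$. Also $e^{-r}K\le K_f(B-r)\le K$. The integral in (14) is therefore $O(L(K/n)^{1/d})$, and taking $r=L(K/n)^{1/d}$ gives the lower bound.

(2) Here $f'(t)=\log\frac{2t}{1+t}$. At $b=\log2$, equation (15) reduces to
$$T^2+pT=2p.$$
Thus $T\le\sqrt{2p}$, and $\tau_b(\epsilon)\le\min\{1,\sqrt{2\epsilon}\}$ for all $b\le\log2$. Combine this with the lower bound on $\tau$ in Lemma 2.3 and use (14).

(3) The case $B<\kappa$ follows from Lemma 2.3. For $b=\kappa-r$ we have $f'(t)=-\kappa t^{-1/\kappa}$, so (15) reads
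$$\Big(\frac pT\Big)^{1/\kappa}=\frac r\kappa+\Big[\Big(1+\frac{T-p}{1-T}\Big)^{1/\kappa}-1\Big].$$
The bracket is at least a constant times $T-p$, and at most $2T$ if $T\le1/2$. Since also $p\le(p/T)^{1/\kappa}\le1$, we get $(p/T)^{1/\kappa}\asymp r+T$. Consequently
$$T\asymp\min\{p^{1/(1+\kappa)},pr^{-\kappa}\},\qquad\tau_{\kappa-r}(\epsilon)\asymp\min\big\{1,\epsilon^{1/(1+\kappa)},\sqrt{\epsilon r^{1-\kappa}}\big\}.$$
For $\epsilon\le1$, the lower bound on $\tau$ comes from $p=\max\{\epsilon,(r/\kappa)^{1+\kappa}\}$.

Put $r_1=n^{-1/d}$ and $r_2=n^{-1/(d+1+\kappa)}$. Then
$$R(r)\asymp\begin{cases}r,&r\le r_1,\\ n^{-1/(1+\kappa)}r^{1-d/(1+\kappa)},&r_1\le r\le r_2,\\ n^{-1/2}r^{(3-d-\kappa)/2},&r\ge r_2.\end{cases}$$
The last exponent of $r$ is negative. Both sides of (14) therefore have order $R(r_1)+R(r_2)\asymp r_1+r_2^2$, unless the middle exponent vanishes. In that case the integral gains a logarithm. ∎

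Finally, let $f$ be JS, for which we put $\kappa=1$, or $f_\alpha$ with $0\le\alpha<1$. When $B>B_f$, the shifted discriminator $h-\nu$ can exceed $f'(\infty)$ at unsampled points. The *capped* objective forbids this:
$$\overline\Lambda_f^P[h]=\inf_{\nu\ge\nu_*}\{\nu+E_P[f^*(h-\nu)]\},\qquad\nu_*=B-f'(\infty).$$
This plays the role of the output activation in an $f$-GAN (Nowozin et al., 2016), and is the analogue of Li's (2026) admission of singular measures. Define $\overline D_f^\Gamma$ and $\overline{\mathfrak M}_n$ using $\overline\Lambda_f$ in place of $\Lambda_f$.

**Theorem 3.7.** *For these $f$, for $d\ge3$ and for $B>B_f$, we have $\overline{\mathfrak M}_n\asymp n^{-1/(d+\kappa)}$, with constants depending on $f,d,B,L$. The capped reverse GAN with $m=\infty$ attains this rate.*

*Proof.* Put $V(r)=(f^*)'(f'(\infty)-r)$. This equals $1/(e^r-1)$ for JS and $(\kappa/r)^\kappa$ for $f_\alpha$, so $V(r)\asymp r^{-\kappa}$ on $(0,B]$.

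*Upper bound.* Work in the setting of Lemma 2.5, with $0\le h\le B-r$. The capped objective under $P$ is smooth and strictly convex in $\nu$. Let $\nu$ be its minimizer and $w=(f^*)'(h-\nu)$. Then $w\le V(r)$ and $E_P[w]\le1$, with $E_P[w]=1$ unless $\nu=\nu_*$. The derivative of $\overline\Lambda_f^P$ in a direction $v$ is $E_P[wv]$. Define $\nu',w'$ likewise under $P_n$.

If $\nu'<\nu$, then $w'\ge w$ and $E_{P_n}[w']\le1=E_P[w]$. If $\nu'>\nu$, then $w'\le w$ and $E_{P_n}[w']=1\ge E_P[w]$. In every case,
$$E_{P_n}|w'-w|\le|(E_{P_n}-E_P)[w]|.$$
So inequality (16) in Appendix A holds with $u=w$ and without the term $6\tau$.

Put $\bar\tau=\min\{1,\sqrt{V(r)\epsilon}\}$ and $M=\bar\tau/\epsilon$. If $\bar\tau<1$, then $w\le M$ and $E_P[w^2]\le V(r)=M\bar\tau$. These are the only bounds used after (16), so Lemma 2.5 holds for $\overline\Lambda_f$ with $\bar\tau$ in place of $\tau_{B-r}(\epsilon)$. If $\bar\tau=1$, the lemma follows from (6), which $\overline\Lambda_f$ also satisfies.

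The functional $\overline\Lambda_f^P[h]$ depends only on the law of $h$, so $G(0)=0$ and the proof of Theorem 2.6 applies. It yields
$$\overline{\mathfrak M}_n\lesssim\int_0^B\min\big\{1,\sqrt{r^{-d-\kappa}/n}\big\}\,dr\lesssim n^{-1/(d+\kappa)}.$$

*Lower bound.* Since $B>B_f$, we have $V(B)<1$. For small $r$ set
$$p=\frac{1-V(B)}{V(r)-V(B)}\asymp r^\kappa,\qquad t=pV(r)\ge1-V(B).$$
Use the construction in Case 1 of Theorem 3.3 with these $p,t$, and with $B-r$ in place of $b_2$. The density $dP_\sigma/dQ_\sigma$ takes the values $V(r)$ and $V(B)$, and is a tilt with multiplier $\nu_*$. Hence $\overline\Lambda_f^{Q_\sigma}[h_\sigma]=\Lambda_f^{Q_\sigma}[h_\sigma]$. Since $\overline D_f^\Gamma\le D_f^\Gamma$, equation (13) also holds for the capped objective.

The excess risk of $P_{\sigma'}$ under $Q_\sigma$ is therefore at least $tr\rho(\sigma,\sigma')$. Here $\ell\asymp r^{-d}$, so $np/\ell\le1/2$ when $r$ is a small multiple of $n^{-1/(d+\kappa)}$. Assouad's lemma completes the proof. ∎

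## 4 Conclusion

The worst-case statistical cost of the $(f,\Gamma)$ objective is governed by the two-point function $T(p,b)$. Through the modulus $\tau$, it gives upper and lower bounds for every $f$, including cases where $f^*$ has no finite Lipschitz constant. These bounds identify the exact critical range and the rates at and beyond it.

The lower bounds concern estimators that select from a prescribed, possibly misspecified, generator family, so they do not exclude faster rates in well-specified models. For general $f$, a logarithmic gap remains between the two sides of (14).

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.
- E. Aigner-Horev, D. Rosenberg and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.
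- D. Bartl and L. Tangpi. Nonasymptotic convergence rates for the plug-in estimation of risk measures. *Mathematics of Operations Research*, 2023.
- A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 2007.
- B. Bilodeau, D. J. Foster and D. M. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. *ICML*, 2020.
- J. Birrell. Statistical error bounds for GANs with nonlinear objective functionals. *Transactions on Machine Learning Research*, 2025.
- J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis and L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *Journal of Machine Learning Research*, 2022.
- O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.
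- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.
- A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *AMS Translations*, 1961.
- J. Lee, S. Park and J. Shin. Learning bounds for risk-sensitive learning. *NeurIPS*, 2020.
- Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.
- O. Mortensen and M. S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.
- S. Nowozin, B. Cseke and R. Tomioka. $f$-GAN: training generative neural samplers using variational divergence minimization. *NeurIPS*, 2016.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
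- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proofs of the Lemmas in Section 2

*Proof of Lemma 2.2.* The maximum in (7) is attained by compactness and semicontinuity. For feasible $w$ and any $\nu$, the Fenchel–Young inequality gives
$$E_P[wh-f(w)]\le\nu+E_P[f^*(h-\nu)],$$
with equality exactly when $h-\nu\in\partial f(w)$ pointwise. The feasible point $w\equiv1$ is interior to the domain of the objective, so a Lagrange multiplier exists (Rockafellar, 1970, Theorem 28.2). It gives equality for every maximizer. This proves (7) and the description of the maximizers. Inequality (8) follows by inserting $w$ into (7) for $h'$.

For (9), we use
$$f^*\big((x\vee x')-(\nu\vee\nu')\big)+f^*\big((x\wedge x')-(\nu\wedge\nu')\big)\le f^*(x-\nu)+f^*(x'-\nu').$$
This holds by convexity, because the arguments on the left lie between those on the right and have the same sum. Substitute $h,h'$ for $x,x'$, take expectations, add $\nu+\nu'$, and minimize. ∎

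*Proof of Lemma 2.3.* Suppose $t'$ and $t$ maximize (3) at $b'<b$, respectively. Adding the two optimality inequalities gives $(t-t')(b-b')\ge0$. Hence every maximizer at any real $b'\le b$ is at most $T(p,b)$. Since $t=p$ is a maximizer at $0$, we have $p\le T(p,b)\le1$. The first assertions now follow from (4), with $p=1$ for the lower bound.

Let $b<B_f$. The function $f^*$ is finite on $(-\infty,f'(\infty))$, so $K_f(b)$ is finite. It is at least $1$, because $1\in\partial f^*(f'_-(1))$. If $T=T(p,b)>p$, then $w_0=(1-T)/(1-p)<1$, so the multiplier of the two-point tilt satisfies $-\nu\le f'_-(1)$. As $T/p\in\partial f^*(b-\nu)$, we get $T/p\le K_f(b)$. In all cases
$$T\le\min\{1,pK_f(b)\}\le\sqrt{pK_f(b)},$$
which gives the last assertion. ∎

*Proof of Lemma 2.4.* Both claims follow from $E_P[w(w\wedge M)]\le2M\tau$, which we now prove. Since $M\tau=\tau^2/\epsilon\ge1$, the set $\{w\le1\}$ contributes at most $M\tau$.

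Suppose $w\not\equiv1$, and let $w_0=w(x_0)=\min w<1$. Given $x$ with $w(x)>1$, put
$$p=\frac{1-w_0}{w(x)-w_0}\in(0,1).$$
Then $w$ has mean one under $p\delta_x+(1-p)\delta_{x_0}$, so it is also a tilt for that distribution. By Lemma 2.2, $pw(x)$ maximizes (3) with $h(x)-h(x_0)\le b$ in place of $b$. Hence $pw(x)\le T(p,b)$.

By (4), either $p\le\epsilon$ and $pw(x)\le\tau$, or $p>\epsilon$ and $pw(x)^2\le M\tau$. In both cases,
$$w(x)\,(w(x)\wedge M)\le\frac{M\tau}p=M\tau\,\frac{w(x)-w_0}{1-w_0}.$$
The last expression is nonnegative at every point of the support and has $P$-mean $M\tau$. So $\{w>1\}$ also contributes at most $M\tau$. ∎

*Proof of Lemma 2.5.* If $\epsilon>1$, then $\tau_b(\epsilon)=1$ and (6) suffices. Let $\epsilon\le1$, and put
$$\tau=\tau_b(\epsilon),\qquad M=\tau/\epsilon,\qquad v=(h-h')/\delta,\qquad h_s=h'+s(h-h').$$
The measure $P_n$ takes finitely many values. So for almost every $s\in[0,1]$, the convex functions $s\mapsto\Lambda_f^P[h_s]$ and $s\mapsto\Lambda_f^{P_n}[h_s]$ are differentiable at $s$ for all outcomes. Fix such an $s$ and a deterministic tilt $w$ of $(P,h_s)$, with multiplier $\nu$. By (8),
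$$W_s:=\frac1\delta\frac d{ds}G(h_s)=E_{P_n}[w'v]-E_P[wv]$$
for every tilt $w'$ of $(P_n,h_s)$.

We can choose $w'$ so that $w'-w$ has one sign on the support of $P_n$. To see this, start from any tilt $w'$, with multiplier $\nu'$. If $\nu'\ne\nu$, the claim follows from monotonicity of $\partial f$. If $\nu'=\nu$ and $E_{P_n}[w]\le1$, some convex combination of $w$ and $w\vee w'$ has $P_n$-mean one. It is a tilt because each set $\partial f^*(h_s(x)-\nu)$ is an interval. If $\nu'=\nu$ and $E_{P_n}[w]>1$, use $w\wedge w'$ instead.

Let $u=w\wedge M$ and $u'=w'\wedge M$. Lemma 2.4, applied to $P$ and to $P_n$, shows that $E_P[u]$ and $E_{P_n}[u']$ both lie in $[1-2\tau,1]$. Since $u'-u$ has one sign,
$$E_{P_n}|u'-u|=|E_{P_n}[u']-E_{P_n}[u]|\le2\tau+|(E_{P_n}-E_P)[u]|.$$
As $|v|\le1$, replacing $w,w'$ by $u,u'$ changes $W_s$ by at most $4\tau$. Therefore
$$|W_s|\le6\tau+|(E_{P_n}-E_P)[u]|+|(E_{P_n}-E_P)[uv]|=6\tau+2\max_\xi\,(E_{P_n}-E_P)[\xi],\tag{16}$$
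where $\xi$ ranges over the four deterministic functions $u(\pm1\pm v)/2$.

Each of these satisfies $|\xi|\le M$ and $E_P[\xi^2]\le2M\tau$. Independence and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb E\exp\Big(\frac nM(E_{P_n}-E_P)[\xi]\Big)\le\exp\Big(\frac{nE_P[\xi^2]}{M^2}\Big)\le e^{2n\epsilon}.$$
Together with (16), this yields $\mathbb E\exp(n\epsilon|W_s|/(2\tau))\le4e^{5n\epsilon}$. Finally, $|G(h)-G(h')|\le\delta\int_0^1|W_s|\,ds$, and Jensen's inequality in $s$ completes the proof. ∎
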